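# Nonlinear I.C.A.: finitely many conditions on cumulants for generic sources and parametric networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give finitely many conditions on cross-cumulants which guarantee blind separation of nonlinear mixtures. Fix a $C^1$ mixture and a $C^1$ network with $P$ parameters, subject to a Lipschitz and moment assumption. For almost all source densities, two outputs whose cross-cumulants vanish up to order $P+2$ never respond to the same source at the same point. For invertible systems this is full separation. For general systems the order $P+2$ cannot be lowered. For generic bounded sources and compact analytic families of invertible systems, cumulants of the same order bound the cross-talk linearly. This yields a quadratic bound in terms of the infomax criterion and, when the family contains a separating network, separation at rate $T^{-1/2}$ from $T$ observations.

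## 1. Introduction

For linear mixtures, independence of the outputs implies Blind Source Separation (BSS) when at most one source is Gaussian [1]. Independence can be reached by maximizing mutual information [2, 3]. Nadal and Parga [4] showed that much less than independence has to be checked. After whitening, and under a condition on the source cumulants, it is enough that $\langle h_i^{k-1}h_j\rangle_c=0$ for $i\ne j$ and one odd $k\ge3$. Recent work on identification from vanishing cumulants also concerns linear mixtures [5, 6].

The infomax argument of [2, 4] applies to nonlinear networks as well, but there independence no longer implies separation [7]. Identifiability can be restored by temporal structure or auxiliary variables [8, 9]. Without these, it is known in particular models: post-nonlinear mixtures [10], conformal maps [11], piecewise affine maps of Gaussian mixtures [12, 13], and analytic maps of sources whose densities have kinks [14]. These results use the whole output distribution. We know of no finite list of cumulant conditions, comparable to that of [4], for general nonlinear mixtures.

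Here we give such a list for $P$-parameter families of $C^1$ systems that depend on the parameters in a Lipschitz way. It is valid for almost all source densities, the family being fixed first. The order required is $P+2$, whatever the number of sources and the form of the nonlinearity, and no smaller order works for all such families. For bounded sources and compact analytic families of invertible systems, we also bound the separation error by the cumulants.

Counting parameters against generic measurements is a familiar idea [15], and our notion of "almost all" is modelled on prevalence [16]. The difficulty here is that the measurements are prescribed. We have to show that they impose enough constraints at every mixing solution. We do so by a degeneration, a standard device of algebraic geometry, which reduces the count to linear mixtures and to the cumulants used in [4].

## 2. Mutual information and cumulants for nonlinear mixtures

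### 2.1. Link between infomax, redundancy, and cross-cumulants

A network receives the data $\mathbf S$, computes $h_1,\dots,h_p$, and emits $V_i=f_i(h_i)$. Each transfer function $f_i$ is an increasing diffeomorphism onto $(0,1)$. Let $\Psi$ be the density of $\mathbf h$, $\Psi_i$ its marginals, and $D$ the relative entropy. The infomax criterion of [2] is the output entropy

$$H(\mathbf V)=-\mathcal R-\sum_i D(\Psi_i\,\|\,f_i'),\qquad \mathcal R=D\Big(\Psi\,\Big\|\,\prod_i\Psi_i\Big).\tag{1}$$

Thus $H(\mathbf V)\le-\mathcal R\le0$, and the value $0$ requires a factorial code.

Suppose that $\mathbf h$ is bounded. By Pinsker's inequality, any given moment of $\Psi$ differs from that of $\prod_i\Psi_i$ by $O(\sqrt{\mathcal R})$. Cumulants are polynomials in the moments, so each cross-cumulant satisfies

$$|\text{cross-cumulant}|\le C\sqrt{\mathcal R},\tag{2}$$

where $C$ depends only on its order and on the bound for $\mathbf h$. A guarantee based on finitely many cross-cumulants is therefore also a guarantee for infomax.

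### 2.2. Close to linear expansion

This subsection is motivation only. Let $u,v$ be two outputs, and suppose that the independent sources $\sigma_a$ are concentrated near a point where $\partial_au=\alpha_a$ and $\partial_av=\beta_a$. To leading order,

$$\langle u^{k-1}v\rangle_c\simeq\sum_a\alpha_a^{k-1}\beta_a\,\langle\sigma_a^k\rangle_c .\tag{3}$$

If some source feeds both outputs, each order $k=2,\dots,K$ constrains a new source cumulant. One expects that $P$ parameters cannot absorb these $K-1$ constraints once $K\ge P+2$.

Actual sources are not concentrated, and far from this regime (3) can be misleading. Take $u=\sigma_3(\sigma_1-\theta_1)$ and $v=\sigma_3(\sigma_2-\theta_2)$. The two choices $\theta_a=\langle\sigma_a\rangle$ cancel $\langle u^{k-1}v\rangle_c$ and $\langle uv^{k-1}\rangle_c$ for every $k$. We shall see that the count is nevertheless correct if all cross-cumulants of the pair are used.

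## 3. Nonlinear BSS from conditions on cross-cumulants

The data are $\mathbf S=\mathbf M(\sigma)$. The vector $\sigma$ has $N$ independent components and lies in a product $\Omega$ of open intervals, bounded or not. We write $\mathbf h(\theta,\sigma)\in\mathbb R^p$ for the composition of the mixture with the network of parameter $\theta$. The system *separates* if $p=N$ and $h_i=\varphi_i(\sigma_{\pi(i)})$, with $\pi$ a permutation and each $\varphi_i$ strictly monotone.

**Almost all sources.** Fix reference laws $\mu_a^0$ with positive continuous densities $\rho_a^0$ on these intervals, and let $\mu^0$ be their product. Fix real functions $\phi_{a,n}$, bounded by $1$, such that no nonzero element of $L^1(\mu_a^0)$ is orthogonal to all of them. The sines and cosines of rational frequency will do. The source densities are

$$\rho_a\ \propto\ \rho_a^0\Big(1+\sum_{n\ge1}\tau_{a,n}\phi_{a,n}\Big),\tag{4}$$

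where the $\tau_{a,n}$ are independent random numbers, each with a density, and $\sum_n|\tau_{a,n}|\le\eta<1$. "For almost all sources" means with probability one, for every such choice. In particular $\eta$ may be arbitrarily small.

**Hypothesis (H).** The parameter ranges over a $\sigma$-compact set $\Theta\subset\mathbb R^P$. Each $\mathbf h(\theta,\cdot)$ is $C^1$ on $\Omega$, and $\theta\mapsto\mathbf h(\theta,\cdot)$ is locally Lipschitz with values in $L^{P+2}(\mu^0)$.

For example, (H) holds for any feedforward network with $P$ weights and Lipschitz $C^1$ activations, applied to any $C^1$ mixture in $L^{P+2}(\mu^0)$. The mixture need not be known or parametric. If it does belong to a parametric family, its parameters may be included in $\theta$, and the conclusions then hold for all these mixtures at once.

The family must be fixed before the sources are drawn. A system tailored to given sources can make them Gaussian and then rotate them [7].

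**Theorem 1.** *Assume (H). For almost all sources, (i) and (ii) hold simultaneously for every $\theta\in\Theta$.*

- *(i) If $i\neq j$ and*
$$\langle h_i^m h_j^n\rangle_c=0\qquad\text{for all } m,n\ge1,\ \ m+n\le P+2,\tag{5}$$
*then $\partial_ah_i\,\partial_ah_j=0$ throughout $\Omega$, for every source $a$.*
- *(ii) If $p=N$ and the Jacobian of $\mathbf h(\theta,\cdot)$ is invertible throughout $\Omega$, the system separates if and only if (5) holds for all $i\ne j$.*

*The order in (i) is optimal:*

- *(iii) For every $P\ge1$ there is an analytic family satisfying (H), with $p=2$ and $N=\lfloor\log_2P\rfloor+2$, with the following property. For all sources on $(-1,1)^N$ close enough to uniform, some $\theta$ cancels all cross-cumulants up to order $P+1$, although one source feeds both outputs.*

Part (i) requires no invertibility and allows more sources than sensors. If the outputs are analytic in $\sigma$, it says that they depend on disjoint sets of sources.

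**Remark.** Rectifier networks are covered by using cumulants with more indices. In (H), replace "$C^1$" by "continuous, injective and piecewise affine with finitely many pieces", and let $p=N$. Then, for almost all sources, the system separates as soon as all cross-cumulants of $\mathbf h$ of order at most $P+2$ vanish.

In practice cumulants are only small. We measure the separation error by the cross-talk

$$\chi(\theta)=\min_\pi\ \max_{i,\ a\ne\pi(i)}\ \sup_\Omega|\partial_ah_i| ,$$

and we compare each output with the sum of the others:

$$\Delta_K(\theta)=\max_i\ \max_{m,n\ge1,\ m+n\le K}\Big|\Big\langle h_i^m\Big(\sum_{j\ne i}h_j\Big)^n\Big\rangle_c\Big| .$$

**Theorem 2.** *Let $p=N$, $\Omega$ be bounded and $\Theta$ be compact. Let $\mathbf h$ be real analytic near $\Theta\times\overline\Omega$, with invertible Jacobian in $\sigma$ on that set.*

- *(i) For almost all sources there is a constant $C$ such that*
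$$\chi(\theta)\le C\,\Delta_{P+2}(\theta)\qquad\text{for all }\theta\in\Theta.\tag{6}$$
*The same $C$ works for all product laws on $\overline\Omega$ in a weak neighbourhood of the source law. In particular, a bound (6) holds on a weakly open and dense set of product laws.*
- *(ii) For every $P\ge2$ there is such a family, with $N=2$, for which (6) with $\Delta_P$ in place of $\Delta_{P+2}$ fails for all source densities.*

Two-index cumulants would not give (6). Take $h_1=\sigma_1+\theta_1(\sigma_2-\theta_2)(\sigma_3-\theta_3)$, $h_2=\sigma_2$ and $h_3=\sigma_3$, with $\theta_2,\theta_3$ equal to the source means. Every two-index cross-cumulant is $O(\theta_1^2)$, whereas $\chi$ is of order $|\theta_1|$.

**Corollary.** *In the setting of Theorem 2, for almost all sources there are constants $c,C>0$ such that:*

- *(i) for all $\theta$ and all transfer functions, $H(\mathbf V)\le-c\,\chi(\theta)^2$;*
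- *(ii) if $\hat\theta_T$ minimizes the empirical value of $\Delta_{P+2}$ computed from $T$ independent observations, then*
$$\mathbb E\,\chi(\hat\theta_T)\le C\Big(\min_\Theta\chi+T^{-1/2}\Big).$$

## 4. Proofs

Throughout, $K=P+2$.

### 4.1. Equations on the source laws

**Lemma 1.** *Let $G_\theta$ be real polynomial maps on $\mathbb R^n$, of bounded degree, whose coefficients are locally Lipschitz in $\theta$ on a subset of $\mathbb R^P$. If each zero set has codimension at least $P+1$, the union of the zero sets has measure zero.*

*Proof.* Identify a polynomial map $G$ with its coefficients. The set $\{(G,x):G(x)=0\}$ is semialgebraic. Take a $C^1$ cell decomposition of it, with the coordinates $G$ first [17, Ch. 7].

Each cell lies over a submanifold $\mathcal C$ of coefficient space. It is parametrized by a $C^1$ map $(G,y)\mapsto(G,x(G,y))$ on $\mathcal C\times(0,1)^e$, where $e$ is the dimension of its fibres. If $\mathcal C$ contains some $G_\theta$, then $e\le n-P-1$. The map $(\theta,y)\mapsto x(G_\theta,y)$ is then locally Lipschitz on a subset of $\mathbb R^{P+e}$, with $P+e<n$, so its image is null. There are finitely many cells. ∎

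An *equation system* consists of a finite list $g$ of real functions in $L^1(\mu^0)$ and a finite list $\mathcal Q$ of real quadratic forms. For bounded complex functions $\psi_1,\dots,\psi_N$ of one variable, put

$$G(\psi)=\mathcal Q\Big(\int g\ \psi_1(\sigma_1)\cdots\psi_N(\sigma_N)\,d\mu^0\Big).$$

This is homogeneous of degree two in each $\psi_a$. The sources (4) *solve* the system if $G$ vanishes at $\psi_a(\tau)=1+\sum_n\tau_{a,n}\phi_{a,n}$.

Call the system *rigid* if there is a nonempty set $A$ of sources with the following property. Whatever the positive bounded $\psi_a$, $a\notin A$, there is a complex subspace of dimension $P+1$ of tuples $(\psi_a)_{a\in A}$ on which $G$ vanishes only at the origin.

**Lemma 2.** *Fix $\mathcal Q$, and let $\theta\mapsto g_\theta$ be locally Lipschitz from a $\sigma$-compact subset of $\mathbb R^P$ into $L^1(\mu^0)$. Almost all sources solve none of the rigid systems in this family.*

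*Proof.* Fix $A$ and an integer $d$. Put $\psi_a=\psi_a(\tau)$ for $a\notin A$, and $\psi_a=\sum_{n\le d}x_{a,n}\phi_{a,n}$ for $a\in A$. Then $G_\theta$ becomes a homogeneous polynomial map $G^{\rm top}_{\theta,\tau}(x)$ of degree $2|A|$.

Let $W_{A,d}$ be the set of $(\theta,\tau)$ for which this map vanishes only at the origin on some complex subspace of dimension $P+1$. With the $\ell^1$ topology on $\tau$, this set is open, by compactness of the unit sphere of the subspace. Membership does not depend on the $\tau_{a,n}$ with $a\in A$.

*If $G_\theta$ is rigid, then $(\theta,\tau)$ lies in some $W_{A,d}$.* Take a basis $(\psi_a^j)_{a\in A}$, $1\le j\le P+1$, of the subspace given by rigidity. The restriction of $G_\theta$ to it is determined by the finitely many integrals of $g_\theta\prod_{a\in A}\psi_a^{j_a}\prod_{a\notin A}\psi_a(\tau)$.

Fix $a\in A$ and integrate out the other variables. These integrals become pairings of the $\psi_a^j$ with a finite-dimensional subspace of $L^1(\mu_a^0)$. By our assumption, the $\phi_{a,n}$ span the dual of that subspace. Hence each $\psi_a^j$ can be replaced by a finite combination of the $\phi_{a,n}$ without changing any of the integrals.

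Do this for each $a\in A$ in turn. The new tuples remain linearly independent, since $G_\theta$ is nonzero on their nontrivial combinations. This proves the claim.

*Each $W_{A,d}$ contributes a null event.* Consider the event that $G_\theta(\psi(\tau))=0$ for some $\theta$ with $(\theta,\tau)\in W_{A,d}$. It is a countable union of closed sets, because the parameter set is $\sigma$-compact.

Condition on all coefficients except $x=(\tau_{a,n})_{a\in A,\,n\le d}$. Then $G_\theta(\psi(\tau))$ is a polynomial map in $x$ with top-degree part $G^{\rm top}_{\theta,\tau}$. On every translate of the subspace in the definition of $W_{A,d}$, its complex zero set is bounded, hence finite. So its complex zero set has codimension at least $P+1$, and so does its real zero set.

Since $x$ has a density, Lemma 1 shows that the event has conditional probability zero. There are countably many pairs $(A,d)$. ∎

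### 4.2. Counting in the linear case

For two functions $u,v$ of $\sigma$, consider the formal series

$$c(s,t)=\sum c_{mn}s^mt^n=\int e^{su+tv}\prod_a\psi_a\,d\mu^0,$$

truncated above total degree $K$. The *minors* of $(u,v)$ are

$$c_{mn}c_{m'n'}-c_{mn'}c_{m'n},\qquad m<m',\quad n<n',\quad m'+n'\le K.\tag{7}$$

They form an equation system. If the cross-cumulants of $u$ and $v$ vanish up to order $K$, then $c_{00}c_{mn}=c_{m0}c_{0n}$ for $m+n\le K$, so the sources solve it.

The zero set of the minors is unchanged when $u$ and $v$ are shifted or rescaled. Indeed, these changes act on each rectangle $(c_{mn})_{m\le m',\,n\le n'}$ by invertible triangular row and column operations, and the Cauchy–Binet formula applies.

To treat first-order perturbations, we also allow $u=\bar u+\varepsilon\dot u$ and $v=\bar v+\varepsilon\dot v$, where $\varepsilon$ is a formal symbol with $\varepsilon^2=0$. The system then consists of both components of each minor. The invariance holds for the same reason, including for shifts that involve $\varepsilon$.

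**Lemma 3.** *Let $F_a$, $a\in A$, range over the complex polynomials of degree at most $K$, and let*

$$c(s,t)=\prod_{a\in A}F_a(\alpha_as+\beta_at).$$

*The set of $(F_a)$ for which all minors (7) vanish has codimension at least $K-1$ in each of the following cases.*

- *(a) The $\alpha_a,\beta_a$ are real, $(\alpha_a,\beta_a)\ne(0,0)$ for every $a$, and $\alpha_b\beta_b\ne0$ for some $b$.*
- *(b) $\alpha_a=\bar\alpha_a+\varepsilon\dot\alpha_a$ and $\beta_a=\bar\beta_a+\varepsilon\dot\beta_a$. There is an index $i$ such that $\bar\alpha_a\neq0$ exactly for $a=i$, and $\bar\beta_a\ne0$ exactly for $a\ne i$. Moreover $\dot\alpha_b\ne0$ for some $b\ne i$.*

*Proof.* Let $r_a$ be the order of vanishing of $F_a$ at $0$, with $r_a=K+1$ if $F_a=0$, and let $r=\sum_ar_a$. Prescribing the $r_a$ defines a stratum of codimension $r$. We may therefore assume $r\le K-2$. Write

$$F_a(z)=\gamma_az^{r_a}\exp\Big(\sum_{k\ge1}\ell_{a,k}z^k\Big),\qquad\gamma_a\ne0 .$$

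It suffices to show that $\ell_{b,2},\dots,\ell_{b,K-r}$ are determined by the $F_a$ with $a\ne b$. The coefficients of $z^{r_b+2},\dots,z^{r_b+K-r}$ in $F_b$ are then determined by the remaining coefficients. The codimension is thus at least $r+(K-r-1)=K-1$.

*Case (a).* The lowest homogeneous part of $c$ has degree $r$, and it has the form

$$\gamma\,s^mt^n\prod_{j=1}^q(t+\lambda_js),\qquad\gamma\neq0 .$$

Here the $\lambda_j$ are real and nonzero, and $q$ is the sum of the $r_a$ over the sources with $\alpha_a\beta_a\ne0$.

Suppose $q\ge1$. The first two elementary symmetric functions of the $\lambda_j$ satisfy $e_1^2-2e_2=\sum_j\lambda_j^2>0$. Hence $e_k\ne0$ for some $k\le\min(2,q)$. Consider the minor with rows $m,\ m+k$ and columns $n+q-k,\ n+q$. It belongs to (7), since $r+k\le K$. Its first entry has degree $r-k$ and is zero. The minor therefore equals $-\gamma^2e_k\ne0$, a contradiction.

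So $q=0$, and $c=\gamma s^mt^nE(s,t)$, where

$$\log E=\sum_{a,k}\ell_{a,k}(\alpha_as+\beta_at)^k .$$

The minors with first row $m$ and first column $n$ give $E(s,t)=E(s,0)E(0,t)$ up to degree $K-r$. Taking the coefficient of $s^{k-1}t$ in the logarithm, we obtain

$$\sum_a\alpha_a^{k-1}\beta_a\,\ell_{a,k}=0,\qquad 2\le k\le K-r .$$

These equations determine the $\ell_{b,k}$.

*Case (b).* Here $c=X(s)Y(t)+\varepsilon\dot c$, where $X(s)=F_i(\bar\alpha_is)$, $Y(t)=\prod_{a\ne i}F_a(\bar\beta_at)$, and

$$\dot c=(\dot\alpha_is+\dot\beta_it)\,F_i'(\bar\alpha_is)\,Y(t)+X(s)Y(t)\sum_{a\ne i}(\dot\alpha_as+\dot\beta_at)\,\frac{F_a'}{F_a}(\bar\beta_at).$$

The orders of vanishing of $X$ and $Y$ are $m=r_i$ and $r-m$. Denoting coefficients by subscripts, put

$$Z(t)=\sum_n\big(X_m\dot c_{m+1,n}-X_{m+1}\dot c_{m,n}\big)t^n .$$

The $\varepsilon$-part of the minor with rows $m,m+1$ and columns $n,n'$ is $Y_nZ_{n'}-Y_{n'}Z_n$. It vanishes for $n,n'\le K-m-1$. Since $Y_{r-m}\neq0$, it follows that $Z/Y$ is a constant plus $O(t^{K-r})$.

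The combination of rows defining $Z$ sends $X(s)$ to $0$ and $sX(s)$ to $X_m^2$. Therefore

$$\frac{Z(t)}{Y(t)}=d_0+d_1t+X_m^2\sum_{a\ne i}\dot\alpha_a\frac{F_a'}{F_a}(\bar\beta_at),$$

where $d_0,d_1$ depend only on $F_i$. The coefficient of $t^{k-1}$ gives

$$kX_m^2\sum_{a\ne i}\dot\alpha_a\bar\beta_a^{\,k-1}\ell_{a,k}=-d_1\delta_{k,2},\qquad 2\le k\le K-r .$$

Again the $\ell_{b,k}$ are determined. ∎

### 4.3. From linear to nonlinear outputs

**Lemma 4.** *Let $u,v\in L^K(\mu^0)$. Suppose that, whenever $\sigma_A=(\sigma_a)_{a\in A}$ is near a point $\sigma_A^0$, these functions depend on $\sigma_A$ only. Suppose also that they are differentiable at $\sigma^0_A$, with partial derivatives $\alpha_a,\beta_a$ as in case (a) or (b) of Lemma 3. Then the minors of $(u,v)$ form a rigid system.*

*Proof.* Choose bounded functions $\omega_0,\dots,\omega_K$, supported in $[-1,1]$, such that

$$\int\omega_j(x)\frac{x^k}{k!}\,dx=\delta_{j,k},\qquad 0\le j,k\le K.$$

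For $a\in A$ and small $\delta>0$, associate with $F_a=\sum_jF_{a,j}z^j$ the bounded function

$$\psi_a(x)=\frac1{\delta\,\rho_a^0(x)}\sum_jF_{a,j}\,\omega_j\Big(\frac{x-\sigma_a^0}{\delta}\Big).$$

The sources outside $A$ only multiply $c$ by a positive constant, which we discard.

Replace $u$ by $(u-u(\sigma_A^0))/\delta$, and likewise $v$. This does not change the zero set of the minors. As $\delta\to0$, differentiability gives

$$c(s,t)\longrightarrow\prod_{a\in A}F_a(\alpha_as+\beta_at)$$

up to degree $K$, uniformly for bounded $(F_a)$.

By Lemma 3, the zero set of the limiting minors is an algebraic cone of codimension at least $K-1=P+1$. Some complex subspace of dimension $P+1$ therefore meets it only at the origin. By uniform convergence on the unit sphere of this subspace, the same holds for the actual minors when $\delta$ is small. ∎

### 4.4. Proof of Theorem 1

**(i)** Put $u=h_i$ and $v=h_j$. By (H) and Hölder's inequality, the functions $u^mv^n$, $m+n\le K$, are locally Lipschitz in $\theta$ with values in $L^1(\mu^0)$. By Lemma 2, it suffices to show that the minors are rigid whenever $\partial_bu\,\partial_bv\not\equiv0$ for some $b$.

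Call a source $a$ *active* at a point if $(\partial_au,\partial_av)\neq(0,0)$ there. Among the points where $\partial_bu\,\partial_bv\ne0$, choose $\sigma^0$ with the largest number of active sources. Let $A$ be the set of these sources.

Let $U$ be the open set where $\partial_bu\,\partial_bv\ne0$ and all sources of $A$ are active. By maximality, no other source is active on $U$. So on $U$ the functions $u,v$ and their gradients depend locally on $\sigma_A$ only.

Take a point of $U$ and the slice of $\Omega$ through it on which $\sigma_A$ is constant. Consider the points of the slice where the two gradients take the same values as at the given point. They form a closed subset of the slice. This subset lies in $U$, because membership in $U$ is a condition on the gradients, and hence it is also open. By connectedness it is the whole slice.

Thus $u,v$ depend on $\sigma_A$ only whenever $\sigma_A$ is near $\sigma_A^0$. Lemma 4 applies, in case (a).

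**(ii)** By (i), each column of the Jacobian has at most one nonzero entry. Being invertible, the Jacobian is a scaled permutation matrix. By continuity the permutation is constant on $\Omega$, and the system separates. The converse holds because the outputs are then independent.

**(iii)** We use nested square roots, as in the duplication formula for Chebyshev nodes. Let $L=\lfloor\log_2P\rfloor+1$, and number the sources $\sigma_0,\dots,\sigma_L$. Let $k_l=\lfloor P/2^l\rfloor$, and let $q_l$ be the number of odd integers in $[1,k_l]$. Every integer from $1$ to $P$ is uniquely a power of two times an odd number, so $\sum_{l<L}q_l=P$.

For $l<L$ and $\sum|\theta_{l,j}|\le1$, define

$$y_l=\sigma_l+\sum_{j=1}^{q_l}\theta_{l,j}\,\sigma_l^{2j-2},\qquad w_L=\sigma_L,\qquad w_l=y_l\sqrt{10+w_{l+1}} .$$

Then $|y_l|\le2$ and, by induction, $|w_l|\le9$, so the family is analytic. Take $h_1=\sigma_L$ and $h_2=w_0$. The source $\sigma_L$ feeds both outputs, since $\partial_Lh_2=\prod_{l<L}y_l/(2\sqrt{10+w_{l+1}})\not\equiv0$.

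For uniform sources and $\theta=0$, the moments $\langle y_l^{2i-1}\rangle$, $i\le q_l$, vanish. Their Jacobian in $(\theta_{l,j})_j$ has entries $(2i-1)\langle\sigma_l^{2i-2}\sigma_l^{2j-2}\rangle$. It is a Gram matrix with rescaled rows, hence invertible. By the implicit function theorem, for all sources close enough to uniform, some $\theta$ cancels these moments.

For this $\theta$, we claim that $\mathbb E[w_l^n\mid\sigma_L]$ is constant for $n\le k_l$. This is trivial for $l=L$, since $k_L=0$. For $l<L$,

$$\mathbb E[w_l^n\mid\sigma_L]=\langle y_l^n\rangle\ \mathbb E\big[(10+w_{l+1})^{n/2}\mid\sigma_L\big].$$

If $n$ is odd, the first factor is zero. If $n$ is even, then $n/2\le k_{l+1}$ and the second factor is constant by downward induction.

Taking $l=0$ gives $\langle h_1^mh_2^n\rangle=\langle h_1^m\rangle\langle h_2^n\rangle$ for all $m$ and all $n\le P$. In particular, all cross-cumulants of order at most $P+1$ vanish. ∎

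**Proof of the Remark.** Suppose that on some piece the Jacobian, which is invertible, has two nonzero entries in one column, one of them in row $i$. For suitable rational $\lambda_j$, the pair $u=h_i$, $v=\sum_{j\ne i}\lambda_jh_j$ satisfies case (a) on that piece, with $A$ the set of all sources. Its cross-cumulants are linear combinations of those of $\mathbf h$. Lemmas 4 and 2, applied to countably many pairs, exclude this situation.

So all the Jacobians are scaled permutation matrices. Across a common facet, two of them, $J$ and $J'$, differ by a matrix of rank at most one. By injectivity, $\det(J^{-1}J')>0$. If their permutations differed, the rank condition would force $J^{-1}J'$ to be the identity apart from one antidiagonal $2\times2$ block whose entries have product $1$. Its determinant would be $-1$. The permutation is therefore constant, and the system separates. ∎

### 4.5. Proof of Theorem 2

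**(i)** *Exact zeros.* Apply Theorem 1(i) to the pairs $u=h_i$, $v=\sum_{j\ne i}h_j$. For almost all sources, $\Delta_K(\theta)=0$ implies that every column $z$ of the Jacobian satisfies $z_i\sum_{j\ne i}z_j=0$ for all $i$. Every nonzero entry of $z$ then equals $\sum_jz_j$, so there is at most one. Thus $\Delta_K(\theta)=0$ implies separation.

*Local form near a separating parameter.* Let $\theta^0$ separate, and relabel so that its permutation is the identity. Fix $\sigma^*\in\Omega$. Let $\bar h_i(\theta,\sigma_i)$ be $h_i$ with all other sources frozen at $\sigma^*$, and put $\mathbf w=\mathbf h-\bar{\mathbf h}$.

In the ring of analytic germs at $\theta^0$, consider the ideal generated by the functions $\partial_\sigma^\gamma w_i(\cdot,\sigma)$, for all $i$, all multi-indices $\gamma$ and all $\sigma\in\overline\Omega$. The ring is Noetherian, so finitely many of them generate it:

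$$e_l(\theta)=\partial_\sigma^{\gamma_l}w_{i_l}(\theta,\sigma^l).$$

At a point $(\theta^0,\sigma)$, Taylor expansion in $\sigma$ shows that $w_i$ lies in the ideal generated by the $e_l$, modulo every power of the maximal ideal. By Krull's intersection theorem it lies in that ideal. A partition of unity in $\sigma$ now gives

$$\mathbf w(\theta,\sigma)=\sum_le_l(\theta)\,\mathbf w^l(\theta,\sigma)\tag{8}$$

near $B\times\overline\Omega$, where $B$ is a small closed ball centred at $\theta^0$ and the $\mathbf w^l$ are smooth. Shrink $B$ so that $\partial_ih_i\ne0$ on $B\times\overline\Omega$. By (8), $\chi\le C|e|$ on $B$.

*Directions of approach.* Let $\Gamma$ be the closure of

$$\{(\theta,\ e(\theta)/|e(\theta)|):\ \theta\in B,\ e(\theta)\ne0\}.$$

It is a compact subanalytic set of dimension at most $P$, hence a finite union of analytic manifolds of dimension at most $P$ [18].

For $(\theta,\xi)\in\Gamma$, put $\dot{\mathbf h}=\sum_l\xi_l\mathbf w^l(\theta,\cdot)$. Before taking the closure this equals $\mathbf w/|e|$. Two properties therefore hold on all of $\Gamma$ by continuity:

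- $\partial_\sigma^{\gamma_l}\dot h_{i_l}(\sigma^l)=\xi_l$, so $\dot{\mathbf h}$ is not identically zero on $\Omega$;
- $\dot h_i$ vanishes on the line through $\sigma^*$ in direction $i$.

It follows that $\partial_b\dot h_i\ne0$ at some point of $\Omega$, for some $b\ne i$. At that point the pair

$$u=\bar h_i+\varepsilon\dot h_i,\qquad v=\sum_{j\ne i}(\bar h_j+\varepsilon\dot h_j)\tag{9}$$

satisfies case (b), with $A$ the set of all sources. By Lemma 4 its minors are rigid.

Apply Lemma 2 in countably many charts of $\Gamma$. For almost all sources, there is no point of $\Gamma$ at which the minors of all $N$ pairs (9) vanish. The separating parameters form a compact set, so the interiors of finitely many balls $B$ cover them. Fix a source law $\mu$ outside all the null sets met so far.

*The bound.* If the assertion fails, there are $\theta_k\in\Theta$ and product laws $\mu_k\to\mu$ such that $\chi(\theta_k)>k\,\Delta_K(\theta_k;\mu_k)$. Pass to a subsequence with $\theta_k\to\theta$.

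Since $\chi$ is bounded, $\Delta_K(\theta;\mu)=0$. So $\theta$ separates and is interior to one of the balls $B$. Its permutation is the identity, because $\partial_ih_i\ne0$ there, and hence $e(\theta)=0$.

Put $\delta_k=|e(\theta_k)|$. For large $k$ we have $0<\chi(\theta_k)\le C\delta_k$. Hence $\delta_k>0$, $\delta_k\to0$, and $\Delta_K(\theta_k;\mu_k)=o(\delta_k)$. We may assume that $e(\theta_k)/\delta_k\to\xi$, so that $(\theta,\xi)\in\Gamma$. By (8),

$$\mathbf h(\theta_k,\cdot)=\bar{\mathbf h}(\theta_k,\cdot)+\delta_k\big(\dot{\mathbf h}+o(1)\big)$$

uniformly on $\overline\Omega$.

Consider the minors of $(h_i,\sum_{j\ne i}h_j)$ under $\mu_k$. They are $O(\Delta_K)$, hence $o(\delta_k)$. The corresponding minors of $\bar{\mathbf h}$ vanish exactly under every product law. Dividing by $\delta_k$ and passing to the limit, we find that the minors of (9) vanish under $\mu$ for every $i$. This is a contradiction.

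The density statement follows because the reference densities are arbitrary and $\eta$ can be arbitrarily small.

**(ii)** On $\Omega=(-1,1)^2$ and $\Theta=[-2^P,2^P]^P$, take

$$h_1=\sigma_1+\theta_1\,q(\sigma_2),\qquad h_2=\sigma_2,\qquad q(x)=x^P+\sum_{j=2}^P\theta_jx^{j-1}.$$

Choose $\theta_2,\dots,\theta_P$ so that $q$ is, up to an additive constant, the monic orthogonal polynomial of degree $P$ for the law of $\sigma_2$. Its zeros lie in $(-1,1)$, so its coefficients are in the allowed range.

For $m,n\ge1$ we have $\langle h_1^mh_2^n\rangle_c=\theta_1^m\langle q^m\sigma_2^n\rangle_c$. By orthogonality this is zero for $m=1$ and $n\le P-1$. Thus $\Delta_P=O(\theta_1^2)$ as $\theta_1\to0$, whereas $\chi$ is of order $|\theta_1|$. ∎

### 4.6. Proof of the Corollary

Part (i) follows from (1), (2) and (6).

For (ii), first note that $\Delta_K\le C\chi$. Indeed, for the best permutation, freezing all sources but one in each output changes the outputs by $O(\chi)$ and makes them independent. If $\hat\Delta$ denotes the empirical value, (6) then gives

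$$\chi(\hat\theta_T)\le C\Big(\min_\Theta\chi+\sup_\Theta|\hat\Delta-\Delta_K|\Big).$$

The cumulants are polynomials in finitely many bounded moments, which are smooth in $\theta$ near $\Theta$. The error in each empirical moment has mean square $O(1/T)$ in every Sobolev norm in $\theta$ on a neighbourhood of $\Theta$. By Sobolev embedding, the supremum above has expectation $O(T^{-1/2})$. ∎

## 5. Conclusion

For generic sources, a finite list of cross-cumulants guarantees the separation of nonlinear mixtures by a parametric network. Under (H) the order $P+2$ is sufficient, and it is optimal among all such families. For bounded sources and compact analytic families of invertible systems, the same order controls the cross-talk linearly, and the infomax criterion controls its square.

Some questions remain. The example in Theorem 1(iii) has more sources than outputs, so a lower order might give exact separation for invertible systems. For the linear bound (6), we have not decided between $P+1$ and $P+2$. The constants depend on the family and on the sources, and they are not explicit. Finally, the results certify a solution once it is found, but they do not assert that gradient methods will find it.
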